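\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pifont,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\Ft}{\widetilde F}
\newcommand{\At}{\widetilde A}
\newcommand{\ut}{\widetilde u}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Ob}{\mathbf O}
\newcommand{\cls}{c_{\mathrm{LS}}}
\newcommand{\DG}{\texttt{Dilated-Gibbs}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}

\title{Dilated-Gibbs: A Square-Root Law for Sampling Log-Sobolev Posteriors in Nonlinear Scattering with Approximate Operators}
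\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many applications of an exact solver are needed to remove the bias of an approximate one from Bayesian inversion. The forward model is a discretized Lippmann--Schwinger equation, nonlinear in the unknown medium, with Gaussian noise. We count products with the exact background solution operator $F$ and its transpose. Work that involves only the prior and an approximation $\Ft$ is free. We assume that the prior has bounded support, that the approximate model is stable and sufficiently accurate in the row- and column-sum norm, and that the posterior satisfies a log-Sobolev inequality. Up to factors polynomial in the constants of these assumptions, one posterior sample then costs polylogarithmically many exact solves in expectation, and $N$ independent samples cost $\Ot(1+\sqrt N\|F-\Ft\|_F)$. The dimension and the joint total variation error enter only through logarithms. A square-root bound, with a data-dependent error measure, also holds when the samples belong to $N$ different data sets. We prove that the order $\sqrt N$ is optimal, and that $\Omega(N)$ solves can be necessary without a bound on the log-Sobolev constant.
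\end{abstract}

\section{Introduction}
The inverse problems in this paper have the form
\begin{equation}\label{e:model}
u=F(f+Vu),\qquad V=\diag(v),\qquad y=\Ob u+e=A(x)+e .
\end{equation}
The unknown $x=(v,f)\in\R^n\times\R^n$ consists of a medium and a source. Its prior $p$ may be singular, so either component can be fixed. The matrix $\Ob\in\R^{d_y\times n}$ is the \emph{observation operator}, scaled so that $e\sim\Nor(0,I)$. The matrix $F$ is the \emph{background solution operator}, typically the inverse of a discretized differential operator. In acoustic scattering, $F$ solves the Helmholtz equation in a reference medium, $v$ is the contrast, and $A$ is nonlinear in $v$. Taking $v=0$ gives the linear problem $y=\Ob Ff+e$. We want independent samples from the posterior $\pi(x\mid y)$.

Applying $F$ is expensive, whereas a coarse grid or a preconditioner provides a cheap $\Ft\approx F$. Substituting $\Ft$ in \eqref{e:model} gives a biased \emph{approximate posterior} $\pi_a$. Chen and Biros remove the bias with independence Metropolis--Hastings (IMH), using either Latent-IMH \cite{latent} or Proximal-IMH \cite{prox}. They measure efficiency by the number of exact solves. Their mixing bounds concern linear models and grow linearly with the dimension at a fixed operator error. For the nonlinear Helmholtz problem, Proximal-IMH drops a Jacobian determinant and has no convergence guarantee. This leaves open how many exact solves the correction really requires.

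Earlier work bears on this question in two ways. The first is the cost of one sample. For well-conditioned Gaussian targets it is logarithmic in the dimension \cite{chewi,zhou}. For general smooth, well-conditioned targets it is subpolynomial \cite{openai,guo,serial}, but not polylogarithmic in the worst case \cite{serial}. When the potential has a nonsmooth convex part, such as a total variation prior, the method of Liu and Chewi \cite{liu} uses $\Ot(\sqrt n)$ gradients at a fixed condition number.

The second is the cost of many samples. IMH evaluates the exact model at every proposal, and delayed acceptance \cite{christen} does so at every accepted one. Block Krylov methods share work among Gaussian samples, but still apply the operator to each of them \cite{block}. Refining the surrogate can reduce the number of solves below the number of samples when the parameter is low-dimensional or the spectrum decays \cite{conrad,spantini}. A low-rank update gains little when the error is spread over very many directions.

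We introduce a sampler, \DG, that addresses both costs. Our results count exact solves only. The upper bounds require a stable and sufficiently accurate approximate model, bounded prior support, and a log-Sobolev inequality for the posterior (Assumptions~\ref{a:stable} and~\ref{a:lsi}).
\ding{182} We represent the nonlinear posterior, to any accuracy, as a marginal of a distribution that depends on $F$ only through a fixed quadratic form (Section~\ref{s:dilation}). One sample then costs polylogarithmically many exact solves, with no smoothness of the prior and no Jacobian of the exact model.
\ding{183} We show that an implicit matrix $C$ plus standard Gaussian noise can be sampled with $\Ot(1+\|C\|_F)$ matrix--vector products (Section~\ref{s:noisy}). As a result, $N$ independent posterior samples cost $\Ot(1+\sqrt N\|F-\Ft\|_F)$ exact solves, and an analogous bound holds for $N$ different data sets (Section~\ref{s:main}).
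\ding{184} We prove a lower bound that matches the single-data-set bound up to logarithms, and show that the log-Sobolev assumption cannot simply be dropped (Section~\ref{s:lower}).

\section{Background}
Let $\ut=\Ft(f+V\ut)$ be the approximate field and $\At(x)=\Ob\ut$. The two posteriors are
\[
\pi(dx\mid y)\propto e^{-|y-A(x)|^2/2}\,p(dx),\qquad
\pi_a(dx\mid y)\propto e^{-|y-\At(x)|^2/2}\,p(dx).
\]

\paragraph{Cost model.}
An \emph{exact solve} is one product of $F$ or $F^\top$ with a vector. The algorithm knows $p$, $\Ob$, $\Ft$, the data, and the constants in the assumptions below. All other computation, including sampling from distributions specified by known quantities, is exact and free.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|M\|_S$ is the largest absolute row or column sum of $M$. It is submultiplicative, and it dominates both $\|M\|$ and the $\ell_\infty$ operator norm. If $M$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
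\[
\tail_j(M)=\Big(\sum_{i>j}\sigma_i^2\Big)^{1/2},\qquad
\rho(M)=\min_{j\ge0}\{j+\tail_j(M)\}\le\min\{\operatorname{rank}M,\|M\|_F\}.
\]
A measure $\mu$ satisfies $\mathrm{LSI}(c)$ if $\Ent_\mu g\le\frac c2\E_\mu[|\nabla g|^2/g]$ for all smooth $g>0$, where $\Ent_\mu g=\E_\mu[g\log(g/\E_\mu g)]$. Distances between laws are in total variation (TV) unless stated otherwise.

\begin{assumption}[Stability and accuracy]\label{a:stable}
There are $a,b\ge1$ and $0<\delta\le1/(16a^4)$ such that $\|F-\Ft\|_S\le\delta$ and, on the support of $p$,
\[
\|v\|_\infty,\ \|\Ob\|_S,\ \|\Ft\|_S,\ \|(I-\Ft V)^{-1}\|_S\le a,
\qquad \|f\|_\infty,\ \|y\|_\infty\le b .
\]
\end{assumption}

\begin{assumption}[Isoperimetry]\label{a:lsi}
The posterior $\pi(\cdot\mid y)$ satisfies $\mathrm{LSI}(\cls)$. We set $\kappa=1+\delta b^2\cls$.
\end{assumption}

The threshold on $\delta$ does not involve the dimension. Scattering need not be weak, since $\|FV\|$ may exceed one. Section~\ref{s:examples} gives a sufficient condition for Assumption~\ref{a:lsi}.

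\section{Dilated Gibbs Sampling}
The sampler rests on two observations. The observation noise can be moved inside the forward solver, so that every application of $F-\Ft$ is followed by Gaussian noise. Many noisy applications can then be generated together from a much smaller number of exact ones.

\subsection{Dilation of the Nonlinear Operator}\label{s:dilation}
With $U=(I-\Ft V)^{-1}$, define
\[
\Delta=\frac{F-\Ft}{4\delta},\qquad R=4\delta\,VU,\qquad B=2\sqrt\delta\,\Ob U,\qquad w=2\sqrt\delta\,(f+V\ut).
\]
Here $R$, $B$ and $w$ are known functions of $x$, while $\Delta$ is unknown but does not depend on $x$. Assumption~\ref{a:stable} gives $\|\Delta\|_S\le\frac14$ and $\|R\|_S,\|B\|_S\le\frac12$. The resolvent identity yields
\begin{equation}\label{e:lft}
A(x)=\At(x)+B\Delta(I-R\Delta)^{-1}w .
\end{equation}
We evaluate \eqref{e:lft} by $J$ fixed-point steps, adding at each step exactly the noise that keeps the covariance equal to the identity:
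\begin{equation}\label{e:chain}
\begin{aligned}
\omega_1&\sim\Nor(w,I), &
\zeta_j\mid\omega_j&\sim\Nor(\Delta\omega_j,\ I-\Delta\Delta^\top),\\
\omega_{j+1}\mid\zeta_j&\sim\Nor(w+R\zeta_j,\ I-RR^\top),\quad&
y\mid\zeta_J&\sim\Nor(\At(x)+B\zeta_J,\ I-BB^\top).
\end{aligned}
\end{equation}
Each step is a Gaussian form of Halmos's dilation of a contraction \cite{halmos}. Weak-constraint formulations also put noise in the state equation, but thereby change the posterior \cite{fang}. In \eqref{e:chain}, the accumulated noise in $y$ is exactly $\Nor(0,I)$.

Let $z_j=(\omega_j,\zeta_j)$ and $z=(z_1,\dots,z_J)$. For $0<\tau\le1/10$, choose
\[
J=\lceil\log_8(3d_ya^4b^2/\tau)\rceil,\qquad K=3a^3b+\sqrt{2\log(4nJ/\tau)},\qquad \mathcal K=[-K,K]^{2nJ}.
\]
Draw $x\sim p$, and let $\Pi$ be the law of $(x,z)$ under \eqref{e:chain}, conditioned on the observed $y$ and on $z\in\mathcal K$. Let $\Pi_a$ be the same law with $\Delta$ replaced by $0$. The algorithm knows $\Pi_a$. Finally, set
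\[
D=\begin{pmatrix}0&\Delta^\top\\ \Delta&0\end{pmatrix},\qquad E=D(I+D)^{-1}.
\]

\begin{proposition}[Dilation]\label{p:dilation}
Under Assumption~\ref{a:stable}, the $x$-marginal of $\Pi$ is within $4\tau$ of $\pi(\cdot\mid y)$, and
\begin{equation}\label{e:quadratic}
\Pi(dx,dz)\propto\exp\Big(\frac12\sum_{j=1}^Jz_j^\top Ez_j\Big)\,\Pi_a(dx,dz).
\end{equation}
If Assumption~\ref{a:lsi} also holds, the $z$-marginal of $\Pi$ satisfies $\mathrm{LSI}(\kappa_z)$ with $3\le\kappa_z=O(1+a^8\delta\cls JK^2)$.
\end{proposition}

A Gaussian auxiliary variable cancels the quadratic form. This is a classical device \cite{geman,marnissi}, and it gives an anisotropic version of the proximal sampler \cite{lee,ccsw}. With $M=2I+E$, one \emph{sweep} consists of two steps:
\begin{subequations}\label{e:sweep}
\begin{align}
s_j&\sim\Nor(Mz_j,M)\quad\text{independently for }j\le J,\label{e:fwd}\\
(x,z)&\sim\text{the law proportional to }e^{\langle s,z\rangle-|z|^2}\,\Pi_a(dx,dz).\label{e:bwd}
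\end{align}
\end{subequations}
By \eqref{e:quadratic}, these are the two conditionals of one joint law, so the sweep preserves $\Pi$. Only \eqref{e:fwd} involves $F$.

\subsection{Noisy Products}\label{s:noisy}
Suppose that $N$ chains run together, and collect their vectors $z_j$ as the $NJ$ columns of a matrix $Z$. Let $\Xi$ and $G$ be independent standard Gaussian matrices. Step \eqref{e:fwd} for all chains produces
\begin{equation}\label{e:batch}
2Z+\Xi+\big[\phi(D)Z+\psi(D)\Xi\big]+G,\qquad
\phi(t)=\frac t{1+t},\quad\psi(t)=\sqrt{\frac{1+2t}{1+t}}-1 .
\end{equation}
Forming the bracket column by column would take at least $NJ$ solves. However, we only need its sum with $G$.

\begin{theorem}[Noisy products]\label{t:noisy}
Let $C$ be a matrix with $m$ columns, accessed through products with $C$ and $C^\top$. Let $0<\epsilon<1$ and $\lambda=\log(3m/\epsilon)$. There is an algorithm whose output is within $\epsilon$ of the law of $C+G$, with $G$ standard Gaussian. It uses $O(\lambda(\rho(C)+\lambda))$ products in expectation, in $O(\lambda)$ parallel rounds.
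\end{theorem}

\begin{proof}[Proof sketch]
Take an independent standard Gaussian $S\in\R^{m\times k}$ and solve
\begin{equation}\label{e:flow}
\dot G=C\big(\tfrac1kSS^\top-I\big),\qquad \dot S=-\tfrac1kG^\top CS .
\end{equation}
This flow preserves the Gaussian law of $(G,S)$. Hence
\[
G(1)+C=G(0)+\frac1k\int_0^1CS(t)\,S(t)^\top dt
\]
has exactly the required law, although the right side applies $C$ only to thin matrices. After a low-rank part of $C$ is removed, $k=O(\rho(C)+\lambda)$ makes the Taylor series of the flow converge geometrically at $t=1$. Appendix~\ref{app:noisy} gives the full proof.
\end{proof}

Equation \eqref{e:flow} is a matrix version of the Nos\'e--Hoover thermostat \cite{hoover,ding}, with the thermostat variable used as the output. The combination of low-rank deflation with random probes follows Hutch++ \cite{hutch}, which estimates a single trace. Here we reproduce the whole law of a random matrix.

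\subsection{Number of Exact Solves}\label{s:main}
Given data $y_1,\dots,y_N$, \DG{} starts $N$ independent chains from their respective laws $\Pi_a$ and runs $T$ sweeps. It generates \eqref{e:batch} by Theorem~\ref{t:noisy}, with $\phi$ and $\psi$ replaced by Taylor polynomials, and returns the $N$ final values of $x$. When the data coincide, it has a second initialization: run one chain for $T$ sweeps and start all $N$ chains at its endpoint.

\begin{theorem}[Cost of \DG]\label{t:main}
Suppose that Assumptions~\ref{a:stable} and~\ref{a:lsi} hold for each of $y_1,\dots,y_N$, and let $0<\epsilon<1$. Let $\Ot$ hide a fixed polynomial in $a$ and $L=\log(3ab\kappa nd_yN/\epsilon)$. With either initialization, \DG{} returns $(x_1,\dots,x_N)$ whose joint law is within $\epsilon$ of $\bigotimes_i\pi(\cdot\mid y_i)$. Its exact solves occur in $\Ot(\kappa)$ parallel rounds, and their expected number $Q$ satisfies the following bounds.
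\begin{enumerate}
\item[(a)] Always, $Q=\Ot(\kappa N)$. In particular, one sample costs $\Ot(\kappa)$.
\item[(b)] If $y_1=\dots=y_N$, then with the second initialization
\[
Q=\Ot\Big(\kappa^{3/2}\Big[1+\min_{j\ge0}\Big\{j+\frac{\sqrt N}{\delta}\tail_j(F-\Ft)\Big\}\Big]\Big).
\]
\item[(c)] With the first initialization, $Q=\Ot\big(\kappa^2\big[1+\delta^{-1}(\sum_i\eta_i^2)^{1/2}\big]\big)$, where
\[
\eta_i^2=\|F-\Ft\|_F^2+\E_{\pi_a(\cdot\mid y_i)}\Big[|(F-\Ft)(f+V\ut)|^2+|(F-\Ft)^\top U^\top\Ob^\top(y_i-\Ob\ut)|^2\Big].
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The log-Sobolev inequality of Proposition~\ref{p:dilation} makes the sweep contract relative entropy, so $T=\Ot(\kappa)$ suffices from any start. The three bounds come from three estimates of $\rho$ for the bracket in \eqref{e:batch}. The details are in Appendix~\ref{app:main}.
\end{proof}

Taking $j=0$ and $\delta=1/(16a^4)$ in (b) gives $\Ot(\kappa^{3/2}(1+\sqrt N\|F-\Ft\|_F))$. With the constants and the Frobenius error fixed, the Monte Carlo error of any bounded statistic therefore decays like $1/Q$, up to logarithms. A method that spends one solve per independent sample achieves $1/\sqrt Q$. No decay of the spectrum of $F-\Ft$ is needed for this gain. In (c), the two additional terms are the errors that $\Ft$ makes on the approximate forward and adjoint right-hand sides.

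\subsection{Lower Bounds}\label{s:lower}
\begin{theorem}[Lower bounds]\label{t:lower}
There is a universal $c>0$ with the following property. Each family below has known $p,\Ob,\Ft$ and $y=0$, and satisfies Assumption~\ref{a:stable} with $v=0$, $a=1$, $b=10\sqrt{\log N}$ and $\delta=1/16$. Suppose that, for every $F$ in the family, an adaptive randomized algorithm makes at most $Q$ exact solves in expectation and has output within $1/4$ of $\pi^{\otimes N}$.
\begin{enumerate}
\item[(i)] For every integer $1\le d\le\sqrt N/16$, there is a family with $n=2d$, $\cls=1$, $\operatorname{rank}(F-\Ft)\le d$ and $\|F-\Ft\|\le\sqrt{d/N}$ for which $Q\ge cd-1$.
\item[(ii)] For all large $N$, there is a family with $n\le N$ and $\|F-\Ft\|_F\le1/16$, whose prior is a truncated mixture of two Gaussians, for which $Q\ge cN$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\eta\le1/16$, the choice $d=\lfloor\eta\sqrt N\rfloor$ shows that the order $\eta\sqrt N$ is optimal, up to logarithms, among errors with $\|F-\Ft\|_F\le\eta$. Part (ii) shows that the square-root law fails for general priors.

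\section{Examples}\label{s:examples}
\paragraph{Nonlinear Helmholtz problem.}
Let $\mathcal L_0$ be the discretized Helmholtz operator of the reference medium, $F=\mathcal L_0^{-1}$, and $P$ a prolongation from a coarse grid. With $\Ft=P(P^\top\mathcal L_0P)^{-1}P^\top$, the field $\ut$ is the Galerkin coarse-grid solution of $(\mathcal L_0-V)u=f$. Several sources are handled by stacking copies of $F$ and $v$. This is a Galerkin version of the nonlinear test in \cite{prox}. We have not evaluated $a$, $\delta$ or $\cls$ for that particular test.

Here is a class in which Assumption~\ref{a:lsi} follows from Assumption~\ref{a:stable}. The matrix $\mathcal G=(I-FV)^{-1}F$ satisfies $\|\mathcal G\|_S\le4a^2$, and $\|y-A(x)\|_\infty\le3a^3b$ (see Appendix~\ref{app:dilation}). In a unit direction $h=(h_v,h_f)$,
\[
\partial_hu=\mathcal G(h_f+\diag(h_v)u),\qquad \partial_h^2u=2\mathcal G\diag(h_v)\partial_hu .
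\]
It follows that
\[
\partial_h^2\,\tfrac12|y-A(x)|^2\ge-2\|\mathcal G^\top\Ob^\top(y-A(x))\|_\infty|\partial_hu|\ge-2\cdot12a^6b\cdot20a^4b .
\]
Thus a $\mu$-strongly log-concave prior on a convex set with $\mu\ge960a^{10}b^2$ gives $\cls\le2/\mu$ and $\kappa\le2$, in every dimension. Such a prior may contain an unsmoothed total variation term of any strength.

\paragraph{Generative priors.}
Suppose that $x$ is a Lipschitz function of a latent vector. A log-Sobolev inequality for the latent posterior gives Assumption~\ref{a:lsi}, with the constant multiplied by the squared Lipschitz constant. The singularity of the resulting prior causes no difficulty.

\paragraph{Decaying errors.}
If $\sigma_i(F-\Ft)\le i^{-\alpha}$ with $\alpha>1/2$, Theorem~\ref{t:main}(b) gives $\Ot(N^{1/(2\alpha+1)})$ for fixed $\alpha$, $\delta$ and $\kappa$. Theorem~\ref{t:lower}(i) with $d=\lfloor N^{1/(2\alpha+1)}\rfloor$ shows that this exponent is optimal.

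\section{Conclusion}
Under Assumptions~\ref{a:stable} and~\ref{a:lsi}, the bias of an approximate operator can be removed from a nonlinear scattering posterior without evaluating the exact forward map at any sample. For fixed constants, one sample needs polylogarithmically many background solves. If the Frobenius error is also bounded, $N$ samples need $\Ot(\sqrt N)$, and this order is optimal.

\paragraph{Limitations.}
These results concern the number of exact solves and not running time. Step \eqref{e:bwd} samples a tilted, enlarged version of the approximate posterior, which may be harder than sampling $\pi_a$. The batch step adds dense linear algebra, our constants are large, and we report no experiments. The noise must be Gaussian and the state equation linear in $u$. The constants deteriorate near resonances and as the noise level tends to zero.

\appendix
\section{Proofs of Main Results}
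\subsection{Standard tools}
Let $\Gamma$ be a standard Gaussian matrix with $q$ columns, and let $H$ be a fixed matrix.
\begin{itemize}
\item[(G1)] Each of $\|H\Gamma\|\le\|H\|_F+\|H\|(\sqrt q+t)$ and $\|H\Gamma\|_F\le\sqrt q\|H\|_F+t\|H\|$ fails with probability at most $e^{-t^2/2}$ \cite[Section~10.1]{hmt}.
\item[(G2)] If $\Gamma$ has $r\le q$ rows, then $\sigma_r(\Gamma)\ge\sqrt q-\sqrt r-t$ except with probability $e^{-t^2/2}$ \cite{ds}.
\item[(G3)] By Bernstein's inequality, $\|H\Gamma\|_F/\sqrt q$ is within a factor $2$ of $\|H\|_F$ except with probability $2e^{-cq}$.
\item[(G4)] Query $\Gamma$ adaptively from both sides, and let $P,P'$ project onto the orthogonal complements of the left and right query vectors. Given the queries and answers, $P\Gamma P'$ has the law of $P\Gamma'P'$ for a fresh standard Gaussian $\Gamma'$. This follows by induction from the independence of orthogonal Gaussian components. In particular, adaptive orthonormal queries from one side have independent standard Gaussian answers.
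\end{itemize}

We also use the following facts \cite{bgl}. A $c^{-1}$-strongly log-concave measure on a convex set satisfies $\mathrm{LSI}(c)$. Reweighting by a positive function multiplies the constant by at most the ratio of its supremum to its infimum. If $\mu$ satisfies $\mathrm{LSI}(c)$, then $\operatorname{Cov}(\mu)\preceq cI$ and $W_2^2(\nu,\mu)\le2c\KL(\nu\|\mu)$. In that case, moreover, $\E_\mu e^{t\varphi}\le e^{c\Lambda^2t^2/2}$ for every centered $\Lambda$-Lipschitz $\varphi$.

The next lemma is the basic step of two-scale arguments such as \cite{govw}.

\begin{lemma}\label{l:entropy}
Let $\mu$ satisfy $\mathrm{LSI}(c)$, and let $k_\alpha$ be a smooth family of positive probability densities on a fixed set. Suppose that $\E_{k_\alpha}e^{t\partial_h\log k_\alpha}\le e^{\theta t^2/2}$ for all real $t$, all unit $h$ and all $\alpha\in\operatorname{supp}\mu$. Let $g>0$ be such that $\bar g(\alpha)=\E_{k_\alpha}g$ is smooth and can be differentiated under the integral. Then
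\[
\Ent_\mu\bar g\le c\theta\,\E_\mu\Ent_{k_\alpha}g=c\theta\,(\Ent g-\Ent_\mu\bar g),
\]
where $\Ent g$ refers to the mixture $\int k_\alpha\,\mu(d\alpha)$.
\end{lemma}

\begin{proof}
The variational formula for entropy gives
$t\,\partial_h\bar g=\E_{k_\alpha}[g\,t\,\partial_h\log k_\alpha]\le\Ent_{k_\alpha}g+\bar g\,\theta t^2/2$.
Optimizing over $t$ and $h$ yields $|\nabla\bar g|^2\le2\theta\bar g\Ent_{k_\alpha}g$. Insert this into $\mathrm{LSI}(c)$. The equality is the chain rule for entropy.
\end{proof}

\subsection{Proof of Proposition~\ref{p:dilation}}\label{app:dilation}
\paragraph{The forward map.}
Since $I-FV=(I-\Delta R)U^{-1}$ and $\|\Delta R\|_S\le1/8$, the exact model is solvable and $\|(I-FV)^{-1}\|_S\le2a$. Subtracting the two state equations gives
\[
u-\ut=U(F-\Ft)(f+Vu).
\]
Multiplying by $V$ shows that $f+Vu=(I-R\Delta)^{-1}(f+V\ut)$, and multiplying by $\Ob$ then gives \eqref{e:lft}. With $r=y-\At(x)$, Assumption~\ref{a:stable} implies
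\[
\|\ut\|_\infty\le a^2b,\qquad\|w\|_\infty\le ab,\qquad\|r\|_\infty\le2a^3b .
\]

\paragraph{The latent chain.}
Fix $x$. If a block of \eqref{e:chain} has covariance $I$ and the next transition matrix is $H$, the next block has covariance $HH^\top+(I-HH^\top)=I$. The means satisfy $\E\omega_j=\sum_{i<j}(R\Delta)^iw$. Therefore
\[
y\mid x\sim\Nor(A_J(x),I),\qquad A_J=\At+B\Delta\sum_{i=0}^{J-1}(R\Delta)^iw .
\]
We have $\|A-A_J\|_\infty\le8^{-J}ab$, and both $y-A$ and $y-A_J$ have maximum norm at most $3a^3b$. The two log-likelihoods thus differ by at most $3d_ya^4b^28^{-J}\le\tau$.

The cross-covariance of two blocks at distance $i$ is a product of $i$ transition matrices or its transpose, so its $\|\cdot\|_S$ norm is at most $2^{-i}$. Hence $\operatorname{Cov}(z\mid x)\preceq3I$. Conditioning on $y$ decreases this covariance. It also shifts the mean of each block by its cross-covariance with $y$ applied to $y-A_J$. Given $(x,y)$, the vector $z$ is therefore a nondegenerate Gaussian with covariance at most $3I$. Its coordinates have variance at most $1$ and means bounded by $\frac87ab+\frac32a^3b\le3a^3b$. A union bound gives
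\begin{equation}\label{e:box}
\Pr(z\notin\mathcal K\mid x,y)\le\tau .
\end{equation}
The $x$-marginal of $\Pi$ is thus $\pi$ reweighted by a function whose supremum-to-infimum ratio is at most $e^{2\tau}/(1-\tau)\le1+4\tau$. It is within $4\tau$ of $\pi$, and under Assumption~\ref{a:lsi} it satisfies $\mathrm{LSI}(2\cls)$.

\paragraph{The quadratic form.}
Only the factors for $\zeta_j\mid\omega_j$ involve $\Delta$. The product $\Nor(\omega;0,I)\,\Nor(\zeta;\Delta\omega,I-\Delta\Delta^\top)$ is the density of $\Nor(0,I+D)$. Its ratio to the same product at $\Delta=0$ is
\[
\det(I+D)^{-1/2}\exp\big(\tfrac12z_j^\top(I-(I+D)^{-1})z_j\big).
\]
The determinant does not depend on $(x,z)$, and $I-(I+D)^{-1}=E$. This proves \eqref{e:quadratic}.

\paragraph{The log-Sobolev inequality.}
Let $k_x\propto e^{-\Psi(x,\cdot)}$ be the conditional density of $z$ on $\mathcal K$. It satisfies $\mathrm{LSI}(3)$, and it is smooth for $x$ in a neighborhood of the compact support of $p$. The terms of $\Psi$ that involve both $x$ and $z$ are
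\[
\tfrac12|\omega_1-w|^2,\qquad \tfrac12\beta_j^\top(I-RR^\top)^{-1}\beta_j\quad(j<J),\qquad \tfrac12\beta_J^\top(I-BB^\top)^{-1}\beta_J,
\]
where $\beta_j=\omega_{j+1}-w-R\zeta_j$ for $j<J$ and $\beta_J=r-B\zeta_J$. Up to sign, their contributions to the $2J$ blocks of $\nabla_z\Psi$ are
\begin{equation}\label{e:blocks}
\omega_1-w,\quad (I-RR^\top)^{-1}\beta_j,\quad R^\top(I-RR^\top)^{-1}\beta_j,\quad B^\top(I-BB^\top)^{-1}\beta_J .
\end{equation}
Both inverses have $\|\cdot\|_S$ norm at most $4/3$, and $\|\beta_j\|_\infty\le3K$ on $\mathcal K$. For a unit vector $h=(h_v,h_f)$,
\begin{gather*}
\partial_hR=4\delta(I+VU\Ft)\diag(h_v)U,\qquad
\partial_hB=2\sqrt\delta\,\Ob U\Ft\diag(h_v)U,\\
\partial_h\ut=U\Ft(h_f+\diag(h_v)\ut).
\end{gather*}
Since $|\diag(h_v)\xi|\le\|\xi\|_\infty$, the matrices $\partial_hR$, $\partial_hB$ and their transposes have $\ell_\infty\to\ell_2$ norm at most $8a^4\sqrt\delta$. In addition, $|\partial_hw|\le8a^5b\sqrt\delta$, $|\partial_hr|\le2a^5b$ and $\|B\|\le2a^2\sqrt\delta$.

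Now differentiate \eqref{e:blocks} by the product rule. Each differentiated matrix acts on a vector of maximum norm $O(K)$, and the factors to its left have spectral norm $O(1)$. The vector $\partial_hr$ occurs only behind a factor $B^\top$. Every block therefore has a derivative of Euclidean norm $O(a^4\sqrt\delta K)$, so
\[
|\nabla_z\partial_h\Psi|\le\Lambda=O(a^4\sqrt{J\delta}\,K)\quad\text{on }\mathcal K .
\]
The score $\partial_h\log k_x$ is centered and $\Lambda$-Lipschitz on the convex set $\mathcal K$. Lemma~\ref{l:entropy} applies with $c=2\cls$ and $\theta=3\Lambda^2$. For smooth $g(z)>0$ it gives
\[
\Ent_\Pi g\le(1+6\cls\Lambda^2)\,\E\Ent_{k_x}g\le\tfrac32(1+6\cls\Lambda^2)\,\E_\Pi[|\nabla g|^2/g].
\]
We may take $\kappa_z=3+18\cls\Lambda^2$.\qed

\subsection{Proof of Theorem~\ref{t:noisy}}\label{app:noisy}
\begin{lemma}[The flow]\label{l:flow}
Let $C$ have $m$ columns, and let $k\ge\max\{2,10\|C\|_F,100\|C\|^2\}$ be an integer. Put $\varrho=\sqrt m+2\sqrt k$. For every integer $q\ge1$, one can use $2qk$ products in $2q$ rounds to compute a matrix $\widehat Y$ that admits a coupling with some $Y\sim\Nor(C,I)$ for which
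\[
\Pr\big(\|\widehat Y-Y\|_F>\varrho\sqrt k\,2^{-q}\big)\le6e^{-k/2}.
\]
\end{lemma}

\begin{proof}
\emph{Invariance.} Let $\mathcal H=\frac12(\|G\|_F^2+\|S\|_F^2)$. Along \eqref{e:flow},
\[
\dot{\mathcal H}=\tfrac1k\tr(G^\top CSS^\top)-\langle G,C\rangle-\tfrac1k\tr(S^\top G^\top CS)=-\langle G,C\rangle .
\]
Thus $|\dot{\mathcal H}|\le\|C\|_F\sqrt{2\mathcal H}$, and the flow exists for all real times. The field $\dot G$ does not depend on $G$, and each of the $k$ columns of $S$ evolves by the matrix $-G^\top C/k$. The divergence is therefore also $-\langle G,C\rangle$. By Liouville's formula, the flow preserves $e^{-\mathcal H}\,dG\,dS$. Start it at standard Gaussian $(G_0,S_0)$ and put $Y(t)=G(t)+tC$. Then $Y(1)\sim\Nor(C,I)$.

\emph{Taylor coefficients.} Set $Y_0=G_0$, $W_j=CS_j$ and $W_{-1}=0$. The formal series $\sum Y_jt^j$ and $\sum S_jt^j$ solve the equations exactly when
\begin{equation}\label{e:rec}
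Y_{j+1}=\frac1{(j+1)k}\sum_{i=0}^jW_iS_{j-i}^\top,\qquad
S_{j+1}=\frac1{(j+1)k}\Big(C^\top W_{j-1}-\sum_{i=0}^jY_i^\top W_{j-i}\Big).
\end{equation}
Each order costs at most $2k$ products in two rounds. Return $\widehat Y=\sum_{j\le q}Y_j$.

\emph{A good event.} Let $m'$ be the number of rows of $C$. Build nested matrices $Q_j$ with $\min\{m',(j+1)k\}$ orthonormal columns, such that the range of $Q_j$ contains the columns of $W_0,\dots,W_j$. By \eqref{e:rec}, $Q_j$ can be chosen as a function of $S_0$ and $G_0^\top Q_{j-1}$. By (G4), each $G_0^\top Q_j$ is standard Gaussian.

Let $H$ stand for either $C/(0.3k)$ or $I_m/\varrho$. Apply (G1) with $t=\sqrt k$ to $S_0$, and with $t=\sqrt{(j+1)k}$ to $G_0^\top Q_j$. Outside an event of probability
\[
2e^{-k/2}+2\sum_{j\ge0}e^{-(j+1)k/2}\le6e^{-k/2},
\]
both choices of $H$ satisfy
\[
\|HS_0\|\le1,\qquad\|HG_0^\top Q_j\|\le\sqrt{j+1}\quad(j\ge0).
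\]
Both also satisfy $\|HC^\top\|\le1/20$ deterministically.

\emph{Convergence.} On this event we show by induction that $\|HS_j\|\le2^{-j}$ for both choices of $H$. Assume this up to order $j$. Then $\|W_i\|\le0.3k\,2^{-i}$ for $i\le j$, and \eqref{e:rec} gives $\|HY_i^\top\|\le0.6\cdot2^{-i}$ for $1\le i\le j$. Using $W_j=Q_jQ_j^\top W_j$ for the term $i=0$, we obtain
\[
(j+1)\|HS_{j+1}\|\le0.3\cdot2^{-j}\big(0.1+\sqrt{j+1}+0.6j\big)\le(j+1)2^{-(j+1)} .
\]
This closes the induction. Each summand of $Y_j$ has rank at most $k$, so $\|Y_j\|_F\le0.6\varrho\sqrt k\,2^{-j}$ for $j\ge1$. Both series converge for $|t|<2$, and by uniqueness for the differential equation they equal the flow. Summing the tail at $t=1$ proves the lemma.
\end{proof}

The next lemma is a form of the randomized range finder of \cite{hmt}.

\begin{lemma}[Deflation]\label{l:deflate}
Let $\Omega$ be standard Gaussian with $18\ell$ columns, let $P$ project onto the range of $C\Omega$, and put $C'=(I-P)C$. The matrix $PC$ can be formed with $36\ell$ products in two rounds. Except with probability $3e^{-\ell}$,
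\[
\|C'\|_F\le5\tail_\ell(C),\qquad\|C'\|\le6\tail_\ell(C)/\sqrt\ell .
\]
\end{lemma}

\begin{proof}
Let $r=2\ell$. If $\operatorname{rank}C\le r$, then $C'=0$ almost surely. Otherwise, let $V_1$ contain the top $r$ right singular vectors, and set $C_2=C(I-V_1V_1^\top)$ and $\Omega_1=V_1^\top\Omega$. Since $(I-P)C\Omega=0$ and $\Omega_1\Omega_1^\dagger=I$,
\[
C'=(I-P)\big(C_2-C_2\Omega\Omega_1^\dagger V_1^\top\big).
\]
Facts (G1) and (G2) with $t=\sqrt r$ give
\[
\|\Omega_1^\dagger\|\le r^{-1/2},\qquad\|C_2\Omega\|_F\le4\sqrt r\|C_2\|_F,\qquad\|C_2\Omega\|\le\|C_2\|_F+4\sqrt r\|C_2\| .
\]
It remains to use $\|C_2\|_F\le\tail_\ell(C)$ and $\|C_2\|=\sigma_{2\ell+1}(C)\le\tail_\ell(C)/\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:noisy}]
Let the integer $\ell_0$ be a sufficiently large constant times $\lambda$. For $\ell=\ell_0,2\ell_0,\dots$, proceed as follows. If $\ell\ge m$, form $C$ with $m$ products and return $C+G$. Otherwise, apply Lemma~\ref{l:deflate} and estimate $\|C'\|_F$ by (G3) with $\ell$ fresh columns. Leave the loop if the estimate is at most $10\ell$.

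Except with probability $O(e^{-c\ell_0})$, all these steps succeed. Since $\ell\ge\rho(C)$ implies $\tail_\ell(C)\le\ell$, the loop then ends with $\ell\le\max\{\ell_0,2\rho(C)\}$. If it ends through the estimate, then $\ell'=20\ell$ satisfies $\tail_{\ell'}(C)\le\|C'\|_F\le\ell'$.

Apply Lemma~\ref{l:deflate} once more with $\ell'$. The new residual satisfies $\|C'\|_F\le5\ell'$ and $\|C'\|^2\le36\ell'$. Apply Lemma~\ref{l:flow} to $\sqrt2\,C'$ with $k=7200\ell'$, and return
\[
PC+(\widehat Y+G')/\sqrt2,
\]
where $G'$ is a fresh standard Gaussian matrix. With $Y$ in place of $\widehat Y$, this has exactly the law of $C+G$. Conditional on $(Y,\widehat Y)$ and the deflation, the noise $G'$ bounds the TV distance between the two outputs by $\|\widehat Y-Y\|_F$. Since $k=O(m)$, an order $q=O(\lambda)$ makes $\varrho\sqrt k2^{-q}\le\epsilon/2$.

Our choice of $\ell_0$ makes the total failure probability at most $\epsilon/(2m)$. The cost is $O(\lambda(\rho(C)+\lambda))$ on success and $O(m\lambda)$ always. This gives the expected cost, and the number of rounds is $O(\log m+q)$.
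\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{app:main}
Take $\tau=\epsilon/(10N)$. Then $J=O(L)$, $K^2=O(a^6b^2L)$ and $\kappa_z=O(a^{14}\kappa L^2)$.

\paragraph{Mixing of the ideal sweep.}
Since $\|E\|\le1/3$, we have $I\preceq M\preceq3I$. Let $\mu$ be the current law of $(x,z)$, and let $g$ be the density of the resulting law of $s$ relative to its stationary law. By data processing, $\Ent g\le\KL(\mu\|\Pi)$. After \eqref{e:bwd}, the new law $\mu'$ has density $\bar g(z)=\E[g(s)\mid z]$ relative to $\Pi$.

The score of \eqref{e:fwd} in a unit direction is a centered Gaussian of variance at most $3$. Because $\mathcal K$ is compact, $|\log g|$ grows at most linearly, which justifies differentiation under the integral. Lemma~\ref{l:entropy} gives
\[
\KL(\mu'\|\Pi)=\Ent\bar g\le\frac{3\kappa_z}{1+3\kappa_z}\KL(\mu\|\Pi).
\]
From any starting point in $\mathcal K$, convexity of relative entropy and the Gaussian formula bound the divergence after one sweep by $\frac32\operatorname{diam}(\mathcal K)^2=12nJK^2$. By Pinsker's inequality, $T=O(\kappa_zL)$ sweeps bring the chain within $\tau$ of $\Pi$ from every start. Given their starting points, the $N$ ideal chains are independent. Their outputs are therefore jointly within $5N\tau$ of $\bigotimes_i\pi(\cdot\mid y_i)$.

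\paragraph{Implementation.}
The expression \eqref{e:batch} has the law \eqref{e:fwd}, because $\phi(D)=E$ and $(I+\psi(D))^2+I=M$. On the disc $|t|<1/2$, the functions $\phi$ and $\psi$ are analytic, bounded by $3$, and zero at the origin. By Cauchy's estimate, their Taylor polynomials $\phi_q,\psi_q$ of degree $q$ have error at most $3\cdot2^{-q}$ on $[-\frac14,\frac14]$, and
\begin{equation}\label{e:poly}
|\phi_q(t)|,\ |\psi_q(t)|\le12|t|\qquad(|t|\le\tfrac14).
\end{equation}
Replace the bracket in \eqref{e:batch} by $C=\phi_q(D)Z+\psi_q(D)\Xi$. Because of the added noise $G$, this changes the law by at most $6\cdot2^{-q}K\sqrt{2nNJ}$. That is at most $\tau/(2T)$ for some $q=O(L)$. Generate $C+G$ by Theorem~\ref{t:noisy} with accuracy $\tau/(2T)$.

The $T$ implemented sweeps are then jointly within $\tau$ of the ideal ones, so the output error is at most $6N\tau\le\epsilon$. One product with $C$ or $C^\top$ takes $O(q)$ exact solves. A sweep therefore takes $\Ot(1)$ rounds and $\Ot(1+\E\rho(C))$ exact solves in expectation.

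\paragraph{Part (a).}
We always have $\rho(C)\le NJ$. This gives $Q=\Ot(\kappa N)$, including the preliminary run of the second initialization.

For the other parts we may compute $\E\rho(C)$ along ideal sweeps, and replace the endpoint of the preliminary run by an exact draw from $\Pi$. These replacements change the law by at most $3\tau$, and hence change $\E\rho(C)$ by at most $3\tau NJ\le J$.

\paragraph{Part (b).}
After the replacements, each chain is marginally stationary. The chains are dependent, but we need only second moments of single columns. The eigenvalues of $D$ are $\pm\sigma_i(\Delta)$. Let $P$ project onto the eigenvectors with $i>j$, so that $\|PD\|_F^2=2\tail_j(\Delta)^2$. Decompose
\[
C=\big[(I-P)C+P\phi_q(D)\E Z\big]+\big[P\phi_q(D)(Z-\E Z)+P\psi_q(D)\Xi\big].
\]
The matrix $\E Z$ has at most $J$ distinct columns, so the first bracket has rank at most $2j+J$. Each column of $Z$ has covariance at most $\kappa_zI$. By \eqref{e:poly}, the second bracket has expected Frobenius norm at most $12(\sqrt{\kappa_z}+1)\sqrt{2NJ}\tail_j(\Delta)$. Minimizing over $j$ gives
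\[
\E\rho(C)=O\big(J+\sqrt{J\kappa_z}\,\rho(\sqrt N\Delta)\big).
\]
Multiplying by $T$ proves (b).

\paragraph{Part (c).}
Consider chain $i$, with laws $\mu_0=\Pi_a,\mu_1,\dots$. The function $\varphi(z)=(\sum_j|Dz_j|^2)^{1/2}$ is $\frac14$-Lipschitz. By \eqref{e:quadratic}, $\mathrm{LSI}(\kappa_z)$ and $|Ez_j|\le\frac43|Dz_j|$,
\[
\KL(\mu_t\|\Pi)\le\KL(\Pi_a\|\Pi)\le\kappa_z\E_{\Pi_a}\varphi^2 .
\]
Apply the transport inequality to the $z$-marginals of $\mu_t$ and $\Pi_a$, and use the triangle inequality through $\Pi$. This gives
\[
(\E_{\mu_t}\varphi^2)^{1/2}\le(1+\kappa_z)(\E_{\Pi_a}\varphi^2)^{1/2}.
\]
The bound \eqref{e:box} also holds with $\Delta=0$. Hence $\E_{\Pi_a}\varphi^2$ is at most $(1-\tau)^{-1}$ times its value without the restriction to $\mathcal K$. Without that restriction, $x\sim\pi_a(\cdot\mid y_i)$, and given $x$ we have
\[
\omega_j\sim\Nor(w,I),\qquad\zeta_j\sim\Nor(0,I)\ \ (j<J),\qquad\zeta_J\sim\Nor(B^\top r,I-B^\top B).
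\]
Consequently,
\[
\E_{\Pi_a}\varphi^2\le4J\Big(\|\Delta\|_F^2+\E_{\pi_a}\big[|\Delta w|^2+|\Delta^\top B^\top r|^2\big]\Big)\le J\eta_i^2/\delta^2 .
\]
Summing over chains and using \eqref{e:poly}, we get
\[
\E\rho(C)\le(\E\|C\|_F^2)^{1/2}=O\Big(\kappa_z\sqrt J\,\delta^{-1}\big(\textstyle\sum_i\eta_i^2\big)^{1/2}\Big).
\]
Multiplying by $T$ proves (c).\qed

\subsection{Proof of Theorem~\ref{t:lower}}\label{app:lower}
In both parts take $v=0$, $y=0$, $f=(f_1,f_2)\in\R^d\times\R^d$, and
\[
\Ob=(I\ \ 0),\qquad\Ft=I,\qquad F=\begin{pmatrix}I&H\\0&I\end{pmatrix}.
\]
The matrix $H$ is a fixed multiple of a $d\times d$ matrix $W$, and the family consists of all $W$ with $\|W\|\le3\sqrt d$. We draw $W$ standard Gaussian, so it belongs to the family except with probability $e^{-d/2}$. We use $\|H\|_S,\|H\|_F\le\sqrt d\|H\|$ to verify the norm conditions.

Each prior below is conditioned on $\|f\|_\infty\le10\sqrt{\log N}$. Without this conditioning, the posterior is a mixture of centered Gaussians with covariances at most $\frac32I$. Since $d\le N$, the conditioning changes $\pi^{\otimes N}$ by $o(1)$, so we calculate without it.

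Stop the algorithm if it attempts more than $10Q$ solves. By Markov's inequality, its error on the family is then at most $0.35$. Each solve amounts to one product with $W$ or $W^\top$. With $P,P'$ as in (G4), write $W=W_0+PWP'$. Then $\operatorname{rank}W_0\le10Q$ and $\|W_0\|\le2\|W\|$.

\paragraph{Part (i).}
Use the prior $\Nor(0,I_{2d})$ and $H=W/(3\sqrt N)$. The truncated posterior is $1$-strongly log-concave, so $\cls=1$. By decreasing $c$, we may assume that $d$ is large. Collect the two halves of $N$ exact samples in $X_1,X_2\in\R^{d\times N}$. Completing the square gives
\[
X_2=(I+\tfrac12H^\top H)^{-1/2}\Gamma_2,\qquad X_1=-\tfrac12HX_2+\Gamma_1/\sqrt2,
\]
with $\Gamma_1,\Gamma_2$ independent standard Gaussian matrices. By (G1) and (G2), with probability $1-o(1)$ the singular values of $X_2$ lie in $[\sqrt N/2,2\sqrt N]$ and $\|X_2\Gamma_1^\top\|\le6\sqrt{dN}$. Also,
\[
-\langle W,X_1X_2^\top\rangle=\frac{\|WX_2\|_F^2}{6\sqrt N}-\frac{\langle\Gamma_1,WX_2\rangle}{\sqrt2}.
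\]
With probability $1-o(1)$, the first term is at least $(1-o(1))d^2\sqrt N/24$, while the second is conditionally centered with standard deviation $O(d\sqrt N)$. Exact samples therefore satisfy
\[
\|W\|\le3\sqrt d,\qquad\|X_1X_2^\top\|\le7\sqrt{dN},\qquad|\langle W,X_1X_2^\top\rangle|\ge d^2\sqrt N/50
\]
with probability $1-o(1)$. The stopped algorithm's output satisfies them with probability at least $0.6$.

That output is determined by the answers and the algorithm's own randomness. By (G4),
\[
|\langle PWP',X_1X_2^\top\rangle|\le3\|X_1X_2^\top\|_F
\]
with probability at least $0.99$. On the intersection of these two events, the rank bound on $W_0$ gives
\[
\frac{d^2\sqrt N}{50}\le10Q\cdot6\sqrt d\cdot7\sqrt{dN}+21d\sqrt N .
\]
Thus $d/50\le420Q+21$, which proves (i).

\paragraph{Part (ii).}
Use the even mixture of the two centered Gaussians with covariances
\[
\begin{pmatrix}I&\pm I/2\\ \pm I/2&I\end{pmatrix}.
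\]
Let $H=\theta W/\sqrt d$, where $\theta=c_1/\sqrt N$ and $d=\lfloor(c_0/(3\theta))^2\rfloor$. Here $c_0\le1/16$ is a small constant and $c_1\ge1$ is a large one. On the family, $\|H\|\le3\theta$ and $\|H\|_F,\|H\|_S\le c_0$.

The posterior weights of the two components are proportional to $\det(I+H_2\pm H_1)^{-1/2}$, where $H_1=(H+H^\top)/4$ and $H_2=HH^\top/2$. Their log-odds equal
\[
-\frac12\int_{-1}^1\tr\big((I+H_2+tH_1)^{-1}H_1\big)\,dt
=-\frac12\tr H+O(\|H\|\|H\|_F^2)
=-\frac\theta2\big(g+O(c_0^2)\big),
\]
where $g=\tr W/\sqrt d\sim\Nor(0,1)$. The quadratic term vanishes because it is odd in $t$. Choose $c_0$ so that the $O(c_0^2)$ error is at most $0.01$. With probability at least $0.98$ we have $|g|\ge0.02$. In that case, for large $c_1$, Hoeffding's inequality shows that the majority of $N$ component labels determines the sign of $g$ with probability at least $0.99$.

The labels can be read from the samples. In component $\pm$, the posterior covariance is at most $\frac32I$, and its off-diagonal block is $\pm I/4+O(\|H\|)$ in spectral norm. By Bernstein's inequality for Gaussian quadratic forms, the sign of $\langle f_1,f_2\rangle$ equals the label except with probability $e^{-\Omega(d)}$. Since $d=\Theta(N)$, all $N$ labels are recovered with probability $1-o(1)$. The stopped algorithm therefore determines the sign of $g$ with probability at least $0.6$.

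By (G4), given the algorithm's information, $g$ is Gaussian with variance $\tr(PP')/d\ge1-10Q/d$. Its conditional mean thus has second moment at most $10Q/d$. If $Q\le d/20$, any guess of the sign succeeds with probability at most $\frac12+O(\sqrt{Q/d})$. Hence $Q=\Omega(d)=\Omega(N)$.\qed

\end{document}
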